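# A Cube-Root Barrier for Coverage in Multi-Label Learning with Multiple Complementary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-label learning with multiple complementary labels (ML-MCL), each training instance reveals a uniformly random set of its irrelevant labels. We ask how well such data can optimize *coverage*, the rank of the last relevant label. Suppose that there are $K$ labels, at most $r$ are relevant to any instance, and $s\le K-r$ complementary labels are revealed. For every $s\ge r$, the best approximation factor over finite hypothesis classes is $\Theta((r/\log 2r)^{1/3})$, even with unlimited data. Minimizing the expectation of a label-wise loss, as the original ML-MCL approaches do, gives at best $\Theta(\sqrt r)$. When the number of relevant labels is restricted only by feasibility and $s\le K/2$, the best factor is $\Theta(K/s+(K^2/(s\log K))^{1/3})$, and polynomially many examples attain it. For $K/4\le r\le K/2$, the best factor is $\Theta(\sqrt{K/s})$ up to $s=K^{1/3}$, and further complementary labels save at most a factor $O((\log K)^{1/3})$. The lower bounds hold for all learners. The upper bounds use a randomized learner whose output may lie outside the class.

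**Index Terms**—Complementary label learning, multi-label learning, coverage, lower bound, approximation factor.

## 1 Introduction

A *complementary label* (CL) names a label that does not apply to an instance. Gao, Zhu, Xu and Zhang [1] introduced ML-MCL, where a multi-label instance comes with several CLs. They derive a risk estimator and a *confidence truncated loss* (CTL). Coverage is one of their four evaluation criteria, and they report that it improves with the number of CLs.

This leaves two questions. How far can additional CLs improve coverage? How much of that improvement can the losses of [1] obtain?

Coverage depends on the joint distribution of the relevant labels, because a ranking pays for the last of them. A set of CLs carries information about this joint distribution, which a loss that treats labels separately discards. However, CLs cannot distinguish a small relevant set from the same set enlarged by random labels. We show that this ambiguity rules out consistency for coverage, and we determine its cost.

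Our contributions are as follows.

- We construct distributions that generate identical complementary data and need very different rankings. They give lower bounds for every learner and every sample size.
- We find the order of the best approximation factor for label-wise losses. It does not improve with the number of CLs.
- We give a learner for finite classes that matches the lower bounds up to universal constants in all regimes of Table 1.

**Table 1.** Order of the best factor for coverage, with $K$ labels, at most $r$ relevant labels, and $s\le K-r$ uniform CLs.

| Regime | Label-wise losses | All learners |
|---|---|---|
| $s\ge r$ | $\sqrt r$ | $(r/\log 2r)^{1/3}$ |
| $r=K-s$, $s\le K/2$ | $K/\sqrt s$ | $K/s+(K^2/(s\log K))^{1/3}$ |
| $K/4\le r\le K/2$, $s\le K^{1/3}$ | $\sqrt K$ | $\sqrt{K/s}$ |

Section 2 discusses earlier work. Section 3 gives the lower bounds and Section 4 the learner. Section 5 treats random numbers of CLs, and Section 6 concludes. Proofs are in the appendices.

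## 2 Related Work

### 2.1 Coverage in Multi-Label Learning

Coverage is a standard multi-label criterion [2]. For a known distribution of label sets, minimizing it is the minimum latency set cover problem [3]. That problem concerns computation, whereas our lower bounds concern the information in the data.

### 2.2 Complementary Label Learning

In multi-class classification, one or several uniform CLs allow unbiased risk estimation [4], [5]. Multi-label estimators were proposed for one CL in [6] and for several in [1]. ComRank [7] studies Bayes consistency of a ranking surrogate. Wang et al. [8] obtain consistency for the Hamming and ranking losses when each irrelevant label is revealed with a constant, label-specific probability. We know of no earlier approximation bounds for coverage from CLs.

### 2.3 Learning Sets from Partial Feedback

The closest work in spirit is that of Cohen et al. [9], who observe one uniform element of a target set. They show that agnostic learning of precision and recall requires a multiplicative factor, and that a constant factor suffices. Distributions of label sets with identical single-label feedback also appear in [10], [11].

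We borrow several standard ideas. The use of polynomial inequalities to limit what low-order intersections reveal follows Linial and Nisan [12]. Our learner uses exponential weights [13] and online-to-batch conversion [14]. Scoring a hypothesis against opponents drawn from a mixture is familiar from contextual dueling bandits [15].

## 3 Lower Bounds for Coverage

### 3.1 Preliminaries

Let the label space be $[K]$ with $K\ge3$. A *ranking* is a bijection $\sigma:[K]\to\{0,\dots,K-1\}$, and $\operatorname{top}\sigma$ is its label of rank $0$. A *ranker* $f$ maps instances to rankings. For a distribution $P$ of instances $x$ and relevant sets $Y$, define

$$\operatorname{cov}(\sigma,Y)=\max_{y\in Y}\sigma(y),\qquad R(f)=\mathbb E_P\operatorname{cov}(f(x),Y).$$

A set $Y$ is *admissible* if $1\le|Y|\le r$, and $P$ is admissible if it is supported on such sets. Logarithms are natural. The constants $c,C>0$ and those in asymptotic notation are universal.

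### 3.2 Data Generation Process

Fix $1\le s\le K-r$. The learner sees $n$ independent pairs $(x,\bar Y)$, where $\bar Y$ is a uniform $s$-subset of $Z=[K]\setminus Y$. This is Eq. (2) of [1] with a fixed size. The choice $r=K-s$ only requires that $s$ irrelevant labels exist.

Let $\alpha(K,r,s)$ be the infimum of all $a\ge1$ with the following property. For every instance space and every finite class $\mathcal F$ of rankers, some learner outputs $f_n$ with

$$\limsup_{n\to\infty}\ \sup_{P\text{ admissible}}\Big[\mathbb E R(f_n)-a\min_{f\in\mathcal F}R(f)\Big]\le0 .$$

The learner may be randomized, and $f_n$ need not belong to $\mathcal F$. Since CLs can be discarded at random, $\alpha$ is nonincreasing in $s$. Throughout, put

$$k=K-r,\qquad \Lambda=\frac{Kr}{k},\qquad A=\Big(\frac{\Lambda}{\log2\Lambda}\Big)^{1/3}.$$

We have $A\ge1$, and $r\le\Lambda\le2r$ when $r\le K/2$.

To *pad* $Y$ is to add uniformly random labels until it has size $r$. The complement $S$ of the padded set is a uniform $k$-subset of $Z$. We can generate $\bar Y$ as a uniform $s$-subset of $S$, so padding does not change the distribution of $\bar Y$.

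**Example.** Take $K=4$ and $r=s=2$. Let $Y$ be $\{1\}$, $\{2\}$ or $\{3,4\}$ with probabilities $3/8$, $3/8$ and $1/4$. The CL sets $\{1,2\}$ and $\{3,4\}$ each have probability $1/4$, and the other four each have probability $1/8$. Exchanging the roles of $\{1,2\}$ and $\{3,4\}$ therefore preserves the data while changing the optimal rankings.

In particular, the recovery formula in Lemma 2 of [1] cannot hold for all distributions. Its proof replaces $\sum_Yp(x,Y)$ by $(2^K-2)p(x,Y)$. We do not use that lemma or its consequences.

### 3.3 Arbitrary Learners

**Theorem 1.** *For all positive integers $r,s$ with $r+s\le K$:*

*(a) $\alpha(K,r,s)\ge c\,(K/k+A)$.*

*(b) If $r\le K/2$, then $\alpha(K,r,s)\ge c\sqrt{r/s}$.*

The proof is in Appendix A. It uses one instance and at most $K$ constant rankers, and it applies at every sample size.

The construction forms $m$ blocks of labels. Usually $Y$ is a single label from a hidden block. A small mass $\eta$ of sets of size $r$ cancels every trace of that block in the CLs. The optimal coverage is then $O(K/m+\eta K)$, while every learner pays $\Omega(K)$. For $r\le K/2$ and the relevant values of $m$, mass $O(\sqrt{m\log m/r})$ suffices whatever the number of CLs. Balancing this against $1/m$ gives the cube root.

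A small *average* number of relevant labels does not remove the barrier. One can put almost all the probability on a second instance whose only relevant label is ranked first by every hypothesis. This leaves the ratio unchanged.

### 3.4 Label-Wise Losses

Call a loss on score functions $g$ *label-wise* if it has the form $\sum_y\ell_y(g_y(x),\mathbb 1[y\in\bar Y])$. For fixed $s$, the risk estimator of [1], its binary cross-entropy (BCE) and mean absolute error versions, and CTL are all label-wise. Their conditional expectations depend on $P$ only through the frequencies $q_y(x)=\Pr(y\in\bar Y\mid x)$.

**Theorem 2.** *Let $r+s\le K$.*

*(a) Consider any rule, possibly randomized, that chooses a ranking from the frequencies $(q_y)_y$. On some admissible distribution with one instance, its expected coverage is at least $c\sqrt\Lambda$ times the optimum. Moreover, $\alpha(K,r,1)\ge c\sqrt\Lambda$.*

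*(b) On every admissible distribution, ranking labels by increasing $q_y(x)$ has coverage at most $20\sqrt\Lambda$ times that of any ranker. The unconstrained population minimizer of the BCE estimator of [1] ranks labels in this way.*

The proof is in Appendix B. Thus, in the worst case, the BCE estimator has the best possible order among label-wise losses. That order is the same for one CL as for $K-r$.

## 4 A Learner That Matches the Lower Bounds

To improve on Theorem 2, a learner must use the CLs jointly. We let several hypotheses each nominate a set of labels, and we favor the one whose set contains the fewest CLs. We first define the scores on the largest CL set $S$ of Section 3.2 and afterwards estimate them from $\bar Y$.

### 4.1 Contests

Let $Mh\le K/2$ and $0<\kappa\le1$. An $(M,h,\kappa)$-*contest* assigns scores $G_1,\dots,G_M$, depending on $S$, to any disjoint $h$-sets $B_1,\dots,B_M$. The scores sum to zero, and permuting the sets permutes the scores. For admissible $Y$, put $t_i=|Y\cap B_i|$ and $t_*=\sum_{i\ge2}t_i$. We require:

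- **(C1)** $G_1\ge-1$.
- **(C2)** If $|Y|\le K/2$, then $\mathbb E[G_1\mid Y]\ge-4\kappa t_*$.
- **(C3)** If $|Y|\le K/2$ and $t_1\ge t_*$, then $\mathbb E[G_1\mid Y]\ge2^{-9}\min\{1,\kappa(t_1-t_*)\}$.

So $\kappa$ measures the gain from one relevant label against the largest possible loss. Write $X_i=|S\cap B_i|$.

**Lemma 3.** *Let $Mh\le K/2$.*

*(a) Let $M\ge16$, $0<\beta\le1/8$ and $\beta^2\le K^2\log M/(256hkr)$. Then*

$$G_i=\frac{Me^{-\beta X_i}}{\sum_je^{-\beta X_j}}-1$$

*is an $(M,h,\beta k/K)$-contest.*

*(b) Let $M=2$ and $r\le K/2$, and let $d$ be a positive odd integer with $d^2\le h/16$. There is a $(2,h,d/h)$-contest whose scores are polynomials of degree at most $2d-1$ in the indicators $\mathbb 1[y\in S]$.*

The proof is in Appendix C. Taking many contestants in (a) allows a larger $\beta$, which is how we match the logarithm in Theorem 1.

### 4.2 From Contests to Coverage

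Put $\delta_0=2^{-23}$. We have not optimized constants.

**Lemma 4.** *Let $0<\delta<\delta_0$. If $\delta K<1$, set $\kappa=1$. Otherwise, suppose that there are an $(M,\lfloor\delta K\rfloor,\kappa)$-contest and an $(M_0,\lfloor\delta_0K\rfloor,\kappa_0)$-contest with*

$$M\delta\le2^{-19},\qquad M_0\le16,\qquad M\delta\kappa\le\kappa_0. \tag{1}$$

*For every distribution $Q$ on rankings, there are a ranking $\tau_Q$ and a randomized reward $W_Q(\sigma,S)$ such that*

$$\mathbb E_{\sigma\sim Q}\,\mathbb E\,W_Q(\sigma,S)=0\quad\text{for every fixed }S, \tag{2}$$

*and, for every $\sigma$ and every admissible $Y$,*

$$\mathbb E[W_Q(\sigma,S)\mid Y]\ge\operatorname{cov}(\tau_Q,Y)-C\Big(\frac1\delta+\frac1\kappa\Big)\operatorname{cov}(\sigma,Y). \tag{3}$$

Appendix D gives the construction and proof. By (2), the current mixture earns nothing on average. By (3), a hypothesis with much better coverage than $\tau_Q$ earns a positive reward. Under exponential weights this cannot persist.

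### 4.3 The Algorithm and Its Error Bound

For $|J|\le s$,

$$\mathbb E\left[\mathbb 1[J\subseteq\bar Y]\,\binom{k}{|J|}\Big/\binom{s}{|J|}\ \middle|\ S\right]=\mathbb 1[J\subseteq S]. \tag{4}$$

Hence we can fix a linear map $W\mapsto\widehat W$ that turns each function of $S$ of degree at most $s$ into an unbiased estimate computed from $\bar Y$. When $s=k$, this is the identity.

**Algorithm 1: Exponential weights with contests**

*Input:* a finite class $\mathcal F$, examples $(x_j,\bar Y_j)_{j\le n}$, and a bound $L$ on $|\widehat W|$.

1. Let $\pi_1$ be uniform on $\mathcal F$, and put $\theta=L^{-1}\sqrt{2\log|\mathcal F|/n}$.
2. For $j=1,\dots,n$:
   - Let $Q_j(x)$ be the distribution of $f(x)$ for $f\sim\pi_j$.
   - Set $w_j(f)=\widehat W_{Q_j(x_j)}(f(x_j),\bar Y_j)$.
   - Set $\pi_{j+1}(f)\propto\pi_j(f)e^{\theta w_j(f)}$.
3. Draw $j$ uniformly from $[n]$ and output $x\mapsto\tau_{Q_j(x)}$.

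**Theorem 5.** *Let $r+s\le K$. With suitable contests, Algorithm 1 satisfies*

$$\mathbb ER(f_n)\le a\min_{f\in\mathcal F}R(f)+L\sqrt{\frac{2\log|\mathcal F|}{n}}$$

*for every finite $\mathcal F$ and admissible $P$, where $L$ depends only on $K,r,s$, in each of the following cases.*

*(a) $s\ge\min\{r,k\}$ and $a=C(K/k+A)$. If $s=k$, we can take $L=CK^3$.*

*(b) $r\le K/2$, $s\le K^{1/3}$ and $a=C\sqrt{K/s}$.*

The proof is in Appendix E. For $s<k$, the coefficients in (4) can be large, and we do not claim polynomial sample complexity.

Theorems 1 and 5 together give

$$\alpha(K,r,s)=\Theta\left(\frac{K}{K-r}+\Big(\frac{\Lambda}{\log2\Lambda}\Big)^{1/3}\right)\qquad\text{for }\min\{r,K-r\}\le s\le K-r .$$

They also give the last row of Table 1. If $K/4\le r\le K/2$ and $s\ge K^{1/3}$, monotonicity in $s$ places $\alpha$ between $c(K/\log K)^{1/3}$ and $CK^{1/3}$.

## 5 Random Numbers of Complementary Labels

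The main experiments of [1] draw the size independently from $p(s)=\binom Ks/(2^K-2)$. Suppose that $r=\lfloor K/4\rfloor\ge1$. By Hoeffding's inequality [16], all $n$ sizes lie in $[K/4,3K/4]$ except with probability $4ne^{-K/8}$.

On this event every CL set is a random subsample of $S$, so the distributions of Theorem 1(a) remain indistinguishable. Also, every CL set can be subsampled to size $s_0=\lceil K/4\rceil$, after which Theorem 5(a) applies with the cardinality bound $K-s_0$.

Therefore no learner with $n\le e^{K/8}/8$ examples achieves a factor below $c(K/\log K)^{1/3}$. A factor $C(K/\log K)^{1/3}$ is achieved with additive error $O(K^3\sqrt{\log|\mathcal F|/n}+nKe^{-K/8})$. These are worst-case statements for large $K$, and they do not predict performance on the small label spaces used in [1].

## 6 Conclusion

With at most $r\le K/2$ relevant labels, label-wise losses approximate coverage within order $\sqrt r$ at best. Using at least $r$ uniform CLs jointly improves the factor to order $(r/\log2r)^{1/3}$ for finite classes, and no number of CLs up to $K-r$ improves it further.

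We have not determined the factor for $1<s<r$ when $r$ is much smaller than $K$. Our learner also enumerates the hypothesis class, and an efficient version for linear or neural models remains open.

## References

[1] Y. Gao, J.-Y. Zhu, M. Xu, and M.-L. Zhang, "Multi-label learning with multiple complementary labels," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2025.

[2] R. E. Schapire and Y. Singer, "BoosTexter: A boosting-based system for text categorization," *Mach. Learn.*, vol. 39, 2000.

[3] R. Hassin and A. Levin, "An approximation algorithm for the minimum latency set cover problem," in *ESA*, 2005.

[4] T. Ishida, G. Niu, W. Hu, and M. Sugiyama, "Learning from complementary labels," in *NeurIPS*, 2017.

[5] L. Feng, T. Kaneko, B. Han, G. Niu, B. An, and M. Sugiyama, "Learning with multiple complementary labels," in *ICML*, 2020.

[6] Y. Gao, M. Xu, and M.-L. Zhang, "Unbiased risk estimator to multi-labeled complementary label learning," in *IJCAI*, 2023.

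[7] J.-Y. Zhu, Y. Gao, M. Xu, and M.-L. Zhang, "ComRank: Ranking loss for multi-label complementary label learning," in *NeurIPS*, 2025.

[8] W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama, "Rethinking consistent multi-label classification under inexact supervision," in *ICLR*, 2026.

[9] L. Cohen, Y. Mansour, S. Moran, and H. Shao, "Probably approximately precision and recall learning," arXiv:2411.13029.

[10] A. F. Pour, F. Mansouri, and S. Ben-David, "Learning with multiple correct answers – Regret bounds under different feedback models," arXiv:2602.09402.

[11] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang, "PAC learning with multiple correct answers," arXiv:2611.05133.

[12] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[13] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

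[14] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[15] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," in *COLT*, 2015.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix A: The Proof of Theorem 1

Let $X$ count the marked items in $z$ draws without replacement from a population whose marked fraction is $p$. Its moment generating function is at most that of the corresponding binomial [16, Theorem 4]. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\lambda(X-zp)}\le e^{\lambda^2zp(1-p)}\qquad(|\lambda|\le1). \tag{5}$$

For $2\le m\le K$, put $h=\lfloor K/m\rfloor\ge K/(2m)$ and fix disjoint $h$-sets $B_1,\dots,B_m$. Let $\mu_i$ be the distribution of a uniform singleton in $B_i$. Let $\sigma_i$ be a ranking that lists $B_i$ first.

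**Lemma 6.** *Let $\nu_1,\dots,\nu_m$ be nonnegative measures on $r$-sets, each of mass $\eta$, and put $P_i=(\mu_i+\nu_i)/(1+\eta)$. If a random ranking $\tau$ has a distribution that does not depend on $i$, then under some $P_i$,*

$$\mathbb ER(\tau)\ge\frac{K}{8(1+\eta)},\qquad R(\sigma_i)\le\frac{K(1/m+\eta)}{1+\eta}.$$

*In particular, if all $P_i$ induce the same distribution of $\bar Y$, then $\alpha(K,r,s)\ge1/(8(1/m+\eta))$.*

*Proof.* Any $mh$ labels have mean rank at least $(mh-1)/2\ge K/8$. Averaging over $i$ gives the first inequality. For the second, $\sigma_i$ pays at most $h$ on singletons in $B_i$ and at most $K$ on any set. For the last claim, take one instance and $\mathcal F=\{\sigma_1,\dots,\sigma_m\}$. At every sample size, the learner's output has the same distribution under all $P_i$. ∎

**Part (a).** By monotonicity, we may take $s=k$. Write $X_i=|S\cap B_i|$. Under $\mu_i$, the $k$-set $S$ has probability $(1-X_i/h)/\binom{K-1}{k}$. Define

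$$\nu_i([K]\setminus S)=\frac{X_i-\min_jX_j}{h\binom{K-1}{k}}\ge0.$$

The relevant set $[K]\setminus S$ produces $S$ with certainty. So $\mu_i+\nu_i$ gives $S$ the mass $(1-\min_jX_j/h)/\binom{K-1}{k}$, which does not depend on $i$. With $S$ uniform among all $k$-sets, the common mass of the $\nu_i$ is

$$\eta=\frac{K}{rh}\,\mathbb E\Big[\frac{hk}{K}-\min_jX_j\Big]. \tag{6}$$

First, (6) gives $\eta\le k/r$. If $r/k\ge2$, choosing $m=\lfloor r/k\rfloor$ gives $\alpha\ge cr/k$. Since $\alpha\ge1$ and $K/k=1+r/k$, we always have $\alpha\ge cK/k$.

It remains to prove $\alpha\ge cA$ when $A\ge\max\{2,K/k\}$. Choose $m=\lfloor A\rfloor\le K$ and put $V=hkr/K^2$. By (5) and Jensen's inequality, the expectation in (6) is at most $\lambda^{-1}\log m+\lambda V$ for $0<\lambda\le1$. Taking $\lambda=\min\{1,\sqrt{\log m/V}\}$ bounds it by $2\sqrt{V\log m}+2\log m$. Thus

$$\eta\le2\sqrt{\frac{2m\log m}{\Lambda}}+\frac{4m\log m}{r}.$$

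We have $m^3\log m\le\Lambda$ and $r=\Lambda k/K\ge\Lambda/(2m)$. Therefore $\eta\le11/m$, and Lemma 6 gives $\alpha\ge m/96$.

**Part (b).** We may assume that $m=\lfloor\sqrt{r/s}\rfloor\ge2$. For $b\in\{\pm1\}^m$, put $b(y)=b_i$ on $B_i$ and $b(y)=0$ outside the blocks.

For $\varepsilon\in[-1,1]$, define a distribution $U_{\varepsilon,b}$ on $r$-sets as follows. Draw $r$ disjoint pairs of labels uniformly. Independently select one label from each pair $\{y,y'\}$, choosing $y$ with probability $\frac12+\frac\varepsilon4(b(y)-b(y'))$.

An $s$-set meets at most $s$ pairs. Its probability of being the CL set is its probability of avoiding $Y$ divided by $\binom ks$. This is a polynomial in $\varepsilon$ of degree at most $s$.

The distribution $U=U_{0,b}$ is uniform, and

$$\frac{U_{\varepsilon,b}(Y)}{U(Y)}=\mathbb E\prod_{y\in Y}\Big(1+\frac\varepsilon2\big(b(y)-b(y')\big)\Big),$$

where $y\mapsto y'$ is a uniform injection from $Y$ into its complement. Let $b$ be uniform and put $t_i=|Y\cap B_i|$. Differentiating gives

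$$\mathbb E_b\big[b_i\,\partial_\varepsilon U_{\varepsilon,b}(Y)|_{\varepsilon=0}\big]=\frac{U(Y)}2\Big(t_i-\frac{r(h-t_i)}k\Big)=U(Y)\frac{Kt_i-rh}{2k}.$$

The padded version of $\mu_i$ has density $Kt_i/(rh)$ with respect to $U$. It therefore equals

$$U+\omega\,\mathbb E_b\big[b_i\,\partial_\varepsilon U_{\varepsilon,b}|_{\varepsilon=0}\big],\qquad\omega=\frac{2k}{rh}. \tag{7}$$

Bernstein's inequality [17] states that $|g'(0)|\le s\max_{[-1,1]}|g|$ for polynomials $g$ of degree at most $s$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[-1,1]$, of total variation at most $s$, with $g'(0)=\int g\,d\rho$ for all such $g$. Define the nonnegative measures

$$\nu_i=\omega\,\mathbb E_b\int U_{\varepsilon,b}\;d\big(|\rho|-b_i\rho\big)(\varepsilon).$$

By (7), $\mu_i+\nu_i$ induces the same measure on CL sets as $U+\omega\,\mathbb E_b\int U_{\varepsilon,b}\,d|\rho|$, which does not depend on $i$. The common mass is $\eta\le\omega s\le4sm/r\le4/m$. Lemma 6 gives $\alpha\ge m/40$. ∎

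## Appendix B: The Proof of Theorem 2

**Part (a).** We may assume that $m=\lfloor\sqrt\Lambda\rfloor\ge2$. Note that $m\le K$. Use the blocks of Appendix A. Let $\nu_i$ be $\eta$ times the distribution in which $Z$ is uniform among the $k$-sets with $|Z\cap B_i|=\min\{h,k\}$.

The expected fraction of the CLs that lie in $B_i$ is

$$\frac hK-\frac{K-h}{K(K-1)}\ \text{ under }\mu_i,\qquad \frac hK+\min\Big\{\frac{K-h}K,\frac{hr}{Kk}\Big\}\ \text{ under }\nu_i/\eta.$$

The two deviations cancel for

$$\eta=\max\Big\{\frac1{K-1},\frac{(K-h)k}{(K-1)hr}\Big\}\le\max\Big\{\frac2m,\frac{2m}\Lambda\Big\}=\frac2m.$$

By symmetry inside and outside $B_i$, we then have $q_y=s/K$ for every $y$ under every $P_i$. Lemma 6 gives a ratio of at least $m/24$. For $s=1$ the frequencies determine the whole distribution of $\bar Y$, which gives the bound on $\alpha$.

**Part (b).** Condition on $x$. Fix a ranking $\sigma$, and let $R_\sigma$ be its conditional expected coverage. Since $K/|Z|\le|Y|+1$ and $|Y|\le\operatorname{cov}(\sigma,Y)+1$,

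$$K/|Z|\le3\operatorname{cov}(\sigma,Y)\qquad\text{whenever }\operatorname{cov}(\sigma,Y)\ge1. \tag{8}$$

Put $p_y=\mathbb E[\mathbb 1[y\in Y]K/|Z|]\ge\Pr(y\in Y)$. Then $q_y=(s/K)(\mathbb E[K/|Z|]-p_y)$, so the frequency ranking $\tau$ lists the $p_y$ in decreasing order. Let $p_{(j)}$ be the value at rank $j$. By rearrangement and $K|Y|/|Z|\le\Lambda$,

$$\sum_jjp_{(j)}\le\sum_y\sigma(y)p_y\le\Lambda R_\sigma. \tag{9}$$

Put $\delta=\Lambda^{-1/2}$, and call $y$ *late* if $\sigma(y)<\delta\tau(y)$. Considering the last relevant label under $\tau$ shows that

$$\mathbb E\operatorname{cov}(\tau,Y)\le R_\sigma/\delta+\sum_{y\text{ late}}\tau(y)p_y.$$

For $N=1,2,4,\dots$, at most $2\delta N$ late labels other than $\operatorname{top}\sigma$ have $N\le\tau(y)<2N$. They contribute at most

$$4\delta N^2p_{(N)}\le16\delta\sum_{N/2<j\le N}jp_{(j)}.$$

By (9), these contributions total at most $16\sqrt\Lambda R_\sigma$.

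Suppose that $\operatorname{top}\sigma$ has rank $j\ge1$ under $\tau$. Then $\operatorname{top}\tau\ne\operatorname{top}\sigma$, so (8) gives $p_{(j)}\le p_{(0)}\le3R_\sigma$. Also, (9) gives $j^2p_{(j)}\le2\Lambda R_\sigma$. Multiplying these yields $jp_{(j)}\le\sqrt{6\Lambda}R_\sigma$. The total is at most $(17+\sqrt6)\sqrt\Lambda R_\sigma$, and we integrate over $x$.

Finally, put $b=2^{K-s-1}$. The conditional expectation of the $y$-th term of the BCE estimator [1, Eq. (7)] is proportional to

$$-b(1-q_y)\log g_y-(b-1+bq_y)\log(1-g_y).$$

Its minimizer is $g_y=b(1-q_y)/(2b-1)$, which is strictly decreasing in $q_y$. ∎

## Appendix C: The Proof of Lemma 3

In both contests, $G_1$ is a function of the counts that is nonincreasing in $X_1$ and nondecreasing in the others. The symmetry, zero-sum and (C1) requirements follow directly from the definitions of the scores.

Fix $Y$ with $|Z|\ge K/2$ and put $p=k/|Z|$. Let $\varphi(z_1,\dots,z_M)$ be the mean of $G_1$ when $X_i=|S\cap Z_i|$ for disjoint sets $Z_i\subseteq Z$ of sizes $z_i\le h$. Such sets exist because $Mh\le|Z|$. The function $\varphi$ has the same monotonicity as $G_1$, it vanishes when all $z_i$ are equal, and $\mathbb E[G_1\mid Y]=\varphi(h-t_1,\dots,h-t_M)$. It therefore suffices to prove

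$$\varphi(h,h-t_2,\dots,h-t_M)\ge-4\kappa t_*, \tag{10}$$

$$\varphi(z-t,z,\dots,z)\ge2^{-9}\min\{1,\kappa t\}\qquad(0\le t\le z\le h). \tag{11}$$

Indeed, (10) gives (C2), and (11) with $z=h-t_*$ and $t=t_1-t_*$ gives (C3). In each proof we start from sets of equal size, delete a fixed set $J$ of labels from them, and write $\xi=|J\cap S|$.

**Part (a).** Let $g_i=e^{-\beta X_i}/\sum_je^{-\beta X_j}$ before the deletion, so that $\mathbb Eg_1=1/M$. Note that $\kappa\le\beta p\le2\kappa$.

We can couple $S$ with its version conditioned to contain one given label, or two, by making at most one swap, or two. Each swap changes $g_1$ and $1-g_1$ by a factor of at most $e^{2\beta}$, and $e^{4\beta}<2$. Hence, with $j=|J|$,

$$\mathbb E[g_1\xi]\le\frac{2jp}M,\qquad\mathbb E[g_1\xi(\xi-1)]\le\frac{2j(j-1)p^2}M,\qquad\mathbb E[g_1(1-g_1)\xi]\ge\frac{jp}2\,\mathbb E[g_1(1-g_1)]. \tag{12}$$

Deleting $t_*$ labels from $Z_2,\dots,Z_M$ multiplies $g_1$ by at least $e^{-\beta\xi}\ge1-\beta\xi$. The first inequality in (12) now gives (10).

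For (11), we first show that the weight is rarely concentrated on one set. We have $zp(1-p)\le2hkr/K^2$. Applying (5) with $\lambda=\pm8\beta$ gives

$$\Pr\big(\beta|X_i-zp|>\tfrac14\log M\big)\le2M^{-3/2}.$$

With probability at least $1-2M^{-1/2}\ge1/2$, none of these $M$ events occurs, and then $\max_ig_i\le M^{-1/2}\le1/4$. By symmetry,

$$M\,\mathbb E[g_1(1-g_1)]=1-\mathbb E\sum_ig_i^2\ge1-\mathbb E\max_ig_i\ge\frac38. \tag{13}$$

Now delete $j=\min\{t,\lceil1/(32\beta p)\rceil\}$ labels from $Z_1$. This increases $g_1$ by

$$\frac{g_1(1-g_1)(e^{\beta\xi}-1)}{g_1e^{\beta\xi}+1-g_1}\ge g_1(1-g_1)(1-e^{-\beta\xi})\ge g_1(1-g_1)\,\frac{\beta\xi-\beta^2\xi(\xi-1)}2.$$

By monotonicity, (12) and (13),

$$\varphi(z-t,z,\dots,z)\ge\beta pj\Big(\frac3{32}-\beta p(j-1)\Big)\ge\frac{\beta pj}{16}\ge2^{-9}\min\{1,\kappa t\}.$$

**Part (b).** Let $T_d$ be the Chebyshev polynomial of degree $d$, and define

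$$\psi(x)=\frac1{2d}\int_0^x\Big(\frac{T_d(w)}w\Big)^2dw,\qquad G_1=-G_2=\psi\Big(\frac{X_2-X_1}h\Big).$$

Since $d$ is odd, $\psi$ is an odd nondecreasing polynomial of degree $2d-1$. On $[-1,1]$ we have $|T_d(w)|=|\sin(d\arcsin w)|\le\min\{1,d|w|\}$, so $|\psi|\le1$ and $\psi'\le d/2$. The derivative bound proves (10).

For $|w|\le1/d$ we have $|T_d(w)|\ge2d|w|/\pi$, so $\psi'(w)\ge d/5$. Before the deletion, $X_2-X_1$ has mean zero and variance at most $h$. Thus $|X_2-X_1|\le h/(2d)$ except with probability $4d^2/h\le1/4$.

Delete $j=\min\{t,\lfloor h/(2d)\rfloor\}$ labels from $Z_1$. Then $0\le\xi\le j$, and $\mathbb E\xi\ge j/2$ because $p\ge1/2$. Therefore

$$\varphi(z-t,z)\ge\frac d{5h}\,\mathbb E\Big[\xi\,\mathbb 1\big[|X_2-X_1|\le\tfrac h{2d}\big]\Big]\ge\frac{dj}{20h}\ge\frac{\min\{1,\kappa t\}}{80}.$$

This proves (11). ∎

## Appendix D: The Proof of Lemma 4

**The ranking.** The *scales* are the numbers $N=2^j/\delta\le K$ with integer $j\ge0$. There are none if $\delta K<1$. For a scale $N$ and $\gamma\in\{\delta,\delta_0\}$, let $H_{N,\gamma}(\sigma)$ be the first $\lfloor\gamma N\rfloor$ labels of $\sigma$. Define

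$$D_N=\Big\{y:\ \Pr_{\sigma\sim Q}\big(y\in H_{N,\gamma}(\sigma)\big)\le4\gamma\ \text{ for both values of }\gamma\Big\}.$$

For each $\gamma$ these probabilities sum to at most $\gamma N$. Hence $|[K]\setminus D_N|\le N/2$ and $|D_N|\ge K/2$.

The ranking $\tau_Q$ starts with a label that is most likely to be first under $Q$. It then lists the sets $[K]\setminus D_N$ in increasing order of $N$, skipping repetitions, and finally lists the remaining labels. Summing the geometric series shows that

$$y\notin D_N\ \Longrightarrow\ \tau_Q(y)<N. \tag{14}$$

**One contest.** Fix $N$ and $\gamma$, and let $(M_\gamma,h,\kappa_\gamma)$ be the parameters of the corresponding contest. By (1), $M_\gamma\gamma\le2^{-19}$.

Set $\sigma_1=\sigma$ and draw $\sigma_2,\dots,\sigma_{M_\gamma}$ independently from $Q$. Start $B_i$ with the labels of $D_N\cap H_{N,\gamma}(\sigma_i)$ that belong to no other $H_{N,\gamma}(\sigma_j)$. Fill each $B_i$ to size $h$ by drawing uniformly without replacement from the unused labels of $D_N$. Initially at least $K/4$ such labels are available, and at most $M_\gamma\gamma K$ are needed.

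Let $G_{N,\gamma}(\sigma,S)$ be the score of $B_1$. If $\sigma\sim Q$, the sets are exchangeable, so this score has mean zero for every $S$.

Now fix $\sigma$ and $Y$. Put $t=|Y\cap D_N|$ and $\Gamma_\gamma=\mathbb E[G_{N,\gamma}\mid Y]\ge-1$. A label of $D_N$ lies in an opponent's prefix with probability at most $4M_\gamma\gamma$. It is drawn as a filler with probability at most $4M_\gamma\gamma$. So $\mathbb Et_*\le8M_\gamma\gamma t$, and (C2) gives

$$|Y|\le K/2\ \Longrightarrow\ \Gamma_\gamma\ge-32M_\gamma\gamma\kappa_\gamma t. \tag{15}$$

Suppose that $Y\subseteq H_{N,\gamma}(\sigma)$, so in particular $|Y|\le K/2$. Then $\mathbb E[t-t_1]\le4M_\gamma\gamma t$. By Markov's inequality, $t_1-t_*\ge t/2$ except with probability $24M_\gamma\gamma<2^{-14}$.

When $t_1-t_*\ge t/2$, (C3) gives a conditional mean of at least $2^{-10}\min\{1,\kappa_\gamma t\}$. Otherwise, (C1) and (C2) give at least $-4\min\{1,\kappa_\gamma t\}$. Thus

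$$Y\subseteq H_{N,\gamma}(\sigma)\ \Longrightarrow\ \Gamma_\gamma\ge2^{-12}\min\{1,\kappa_\gamma t\}. \tag{16}$$

**The reward.** Define $W_Q=W_0+\sum_NW_N$, where

$$W_0=\frac{2K}{\delta k}\Big(\Pr_{\sigma'\sim Q}(\operatorname{top}\sigma'\in S)-\mathbb 1[\operatorname{top}\sigma\in S]\Big),\qquad W_N=\frac{2^{13}N}\kappa\big(G_{N,\delta}+2^{17}G_{N,\delta_0}\big). \tag{17}$$

Each term has mean zero when $\sigma\sim Q$, which proves (2).

To prove (3), put $u=\operatorname{cov}(\sigma,Y)$ and $v=\operatorname{cov}(\tau_Q,Y)$. All expectations below are conditional on $Y$. We first bound the negative contributions. We have

$$\mathbb EW_0=\frac{2K}{\delta|Z|}\Big(\mathbb 1[\operatorname{top}\sigma\in Y]-\Pr_{\sigma'\sim Q}(\operatorname{top}\sigma'\in Y)\Big). \tag{18}$$

This is nonnegative if $u=0$. By (8), it is at least $-6u/\delta$ if $u\ge1$.

If $Y\subseteq H_{N,\delta_0}(\sigma)$, then (1), (15) and $\Gamma_\delta\ge-1$ give $\Gamma_\delta\ge-32\min\{1,\kappa_0t\}$. By (16), the second contest compensates for this loss, so $\mathbb EW_N\ge0$.

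Every other scale satisfies $u\ge\lfloor\delta_0N\rfloor\ge\delta_0N/2$. These scales sum to at most $4u/\delta_0$, and each has $\mathbb EW_N\ge-CN/\kappa$. Hence the negative means among the terms of $W_Q$ sum to at least $-C(1/\delta+1/\kappa)u$.

If $v\le2u/\delta$, this already proves (3). If $v>2u/\delta$, we finish by finding one term with mean at least $v$.

- Suppose that $v\ge1/\delta$, and let $N$ be the largest scale with $N\le v$. Then $N>v/2$, so the integer $\delta N$ exceeds $u$. Thus $Y\subseteq H_{N,\delta}(\sigma)\subseteq H_{N,\delta_0}(\sigma)$. By (14), $t\ge1$. Now (16) gives $\mathbb EW_N\ge2N\ge v$.
- Suppose that $v<1/\delta$. Then $u=0<v$, so $Y=\{\operatorname{top}\sigma\}$ and $\operatorname{top}\sigma\ne\operatorname{top}\tau_Q$. This label is first under $Q$ with probability at most $1/2$. By (18), $\mathbb EW_0\ge1/\delta>v$. ∎

## Appendix E: The Proof of Theorem 5

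Suppose first that Lemma 4 applies with factor $a=C(1/\delta+1/\kappa)$ and that the reward has degree at most $s$ in the indicators of $S$. The rewards (17) are bounded uniformly in $Q$, $\sigma$ and the random choices. The map $W\mapsto\widehat W$ is linear on a finite-dimensional space. So there is a bound $L$ that depends only on $K,r,s$ and the chosen contests.

Hoeffding's lemma bounds the logarithm of each normalizing factor in Algorithm 1 by $\theta\,\mathbb E_{f'\sim\pi_j}w_j(f')+\theta^2L^2/2$. Since $\pi_{n+1}(f)\le1$, every $f\in\mathcal F$ satisfies

$$\sum_jw_j(f)-\sum_j\mathbb E_{f'\sim\pi_j}w_j(f')\le L\sqrt{2n\log|\mathcal F|}.$$

Take expectations, noting that $\pi_j$ is independent of the $j$-th example. By unbiasedness and (2), the second sum has mean zero. By (3), the first has mean at least $n(\mathbb ER(f_n)-aR(f))$. This gives the stated bound. It remains to choose the contests.

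**Part (a).** Every function of the $k$-set $S$ has degree at most $\min\{r,k\}$, because

$$\mathbb 1[S=S_0]=\prod_{y\in S_0}\mathbb 1[y\in S]=\prod_{y\notin S_0}(1-\mathbb 1[y\in S]).$$

So the degree requirement holds for any contests.

Set $\delta=2^{-30}/A$. If $\delta K<1$, Lemma 4 already gives $a=O(A)$. Otherwise put $M=\lfloor\delta^{-1/3}\rfloor$ and $M_0=16$, and apply Lemma 3(a) with

$$\beta_\gamma=\min\Big\{\frac18,\sqrt{\frac{K\log M_\gamma}{256\gamma kr}}\Big\},\qquad\gamma\in\{\delta,\delta_0\}.$$

We have $M\delta\le\delta^{2/3}\le2^{-20}$ and $\kappa/\kappa_0\le\sqrt{\log M/\delta}$. Hence $M\delta\kappa/\kappa_0\le\sqrt{\delta M^3}\le1$, which verifies (1). Since $\log M\ge c\log2\Lambda$,

$$\frac1\kappa=\max\Big\{\frac{8K}k,\ 16\sqrt{\frac{\delta\Lambda}{\log M}}\Big\}=O\Big(\frac Kk+A\Big).$$

This gives the claimed factor. If $s=k$, then $\widehat W=W$. The quantities $M$, $1/\delta$ and $1/\kappa$ are all $O(K)$, so (17) gives $L=O(K^3)$.

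**Part (b).** Set $\delta=\frac12\delta_0\sqrt{s/K}$ and $h=\lfloor\delta K\rfloor$. If $h<16$, then $K$ is bounded by a universal constant. In that case we instead take $\delta=\frac12\min\{\delta_0,1/K\}$, so that the reward is the degree-one term $W_0$ and $a=O(1)$.

Otherwise, let $d$ be the largest odd integer at most $\min\{(s+1)/2,\sqrt h/4\}$. Since $s\le K^{1/3}$, we have $h\ge c\sqrt{sK}\ge cs^2$, and so $d\ge cs$. Use Lemma 3(b) with this $d$ for both contests. The reward has degree at most $2d-1\le s$. Condition (1) holds because $M=M_0=2$ and

$$M\delta\kappa=\frac{2\delta d}h\le\frac{4d}K\le\kappa_0.$$

Finally, $1/\delta+1/\kappa\le1/\delta+\delta K/d=O(\sqrt{K/s})$. ∎
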